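# Fast Adversarial Training with Adaptive Step Size: A Corrected Regret Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-step attacks make adversarial training affordable, and the ATAS method of Huang et al. stabilizes them by giving each training instance its own step size. Its theoretical support is a regret bound for an idealized algorithm, ASGDBCA. In this work, we show that this bound is false as printed, and we give a one-page proof of a corrected bound under the same assumptions. With the original step sizes, the input term grows by a factor of order $n$, the number of instances. The printed bound does hold, with its exact constants, after three changes: the comparators are the same at all steps, the input step size is multiplied by $n$, and the number of steps exceeds an explicit threshold. Scalar examples show that none of these changes can be omitted.

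## 1 Introduction

Small perturbations of an input can change the prediction of a neural network [2]. Adversarial training (AT) [3] counters them by solving

$$
\min_\theta F(\theta),\qquad F(\theta)=\max_{x\in\mathcal B}\phi(\theta,x),\qquad \phi(\theta,x)=\frac1n\sum_{i=1}^n\ell_i(x_i,\theta).
$$

Here $\ell_i$ is the loss on instance $i$, $\mathcal B_i\subset\mathbb R^d$ is the $L_\infty$ ball of radius $\varepsilon$ around its clean input, and $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_n$.

The inner maximization is expensive. ATAS [1] therefore stores one adversarial example per instance and improves it by a single step per visit, with a step size that shrinks as the input gradient grows. The main theorem of [1], Theorem 4.1 there, concerns a model of this method called *Adaptive Stochastic Gradient Descent Block Coordinate Ascent* (ASGDBCA). It asserts an $O(\sqrt T)$ regret over $T$ steps, with a constant that does not grow with $n$.

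That assertion has counterexamples, so it cannot be proved at its printed strength. We prove a corrected version, and we check that each correction is forced.

This paper makes three contributions. 1) We bound the regret of ASGDBCA for every input step size and every $T$, by a short self-contained argument that also covers the non-adaptive algorithm. 2) We recover the printed bound for large $T$ after fixing the comparators and rescaling the step size. The maximum over perturbations stays inside the expectation, so the result controls the robust training loss. 3) We give counterexamples to the printed theorem and to the convergence rate deduced from it.

## 2 Background and Related Work

### 2.1 Fast Adversarial Training

FGSM-RS [4] attacks with one step from a random point. ATTA [5] starts from the perturbation of the previous epoch, and ATAS [1] adds instance-wise step sizes. The pre-conditioner of ASGDBCA is a block version of AMSGrad [8] without momentum. All our statements about [1] refer to its arXiv version of June 2022. We know of no other proof of its theorem and no earlier correction.

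### 2.2 Block Coordinate Methods for Minimax Problems

Our tools come from earlier work. Telescoping distances with non-decreasing weights is standard in online learning [6, 7, 8], and inequality (6) below is the usual projected gradient estimate [9]. Comparing a random block update with a virtual update of all blocks is common for primal-dual coordinate methods [10, 12, 13]. Cycling of alternating gradient descent ascent, which drives our first example, was studied by Bailey, Gidel and Piliouras [14].

A known difficulty is that the worst perturbation depends on the sampled indices. Nemirovski et al. [11] handle such dependence with an auxiliary sequence, and Alacaoglu, Fercoq and Cevher [12] adapt this to coordinate updates. The closest analysis we know is that of Wang and Yang [13]. They combine stochastic primal steps with non-adaptive dual block steps for a coupling linear in the dual variable, and they use several virtual sequences. We follow the idea of [11, 12], but here it reduces to one use of Young's inequality. The resulting variance cancels against a negative term from the projection step.

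## 3 Motivation

The argument in [1] runs through about thirty displayed formulas in two linked proofs. Three of its steps fail, and they show what a correct proof must do. Below, $(\theta^t,x^t)$ is the current iterate, $k$ is the sampled instance, and all norms are Euclidean.

**Moving Comparators.** The regret in [1] uses a new best response at every step. The proof telescopes distances to the comparators, which requires them to be the same at all steps.

**The Cost of Updating One Block.** For a comparator $u$, the proof uses

$$
\mathbb E_k\big[\|x_k^t-u_k\|^2-\|x_k^{t+1}-u_k\|^2\big]=\tfrac1n\big[\|x^t-u\|^2-\|x^{t+1}-u\|^2\big].
$$

Only block $k$ moves, so the two bracketed quantities are equal and the factor $1/n$ is spurious.

**Reuse of the Sampled Index.** The parameter gradient is treated as an unbiased gradient of $\phi(\cdot,x^{t+1})$, although $x^{t+1}$ depends on $k$. It is unbiased for $\phi(\cdot,z^t)$, where $z_i^t$ is the point to which block $i$ would move if it were sampled. Splitting the regret at $z^t$ separates the two players, and this is what makes our proof short.

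## 4 Algorithms

We use the hypotheses of [1], except that smoothness in $\theta$ is not needed. Let $\theta^*$ minimize $F$.

**Assumption 4.1.** *There is a convex set $\Theta$ containing $\theta^*$ and all parameter iterates such that, for $\theta\in\Theta$ and $x\in\mathcal B$:*

1. *Each $\ell_i$ is convex and differentiable in $\theta$, and*
$$\|\theta-\theta^*\|\le D_\theta,\qquad \frac1n\sum_i\|\nabla_\theta\ell_i(x_i,\theta)\|^2\le G_\theta^2.$$
2. *Each $\ell_i$ is concave and $L$-smooth in $x_i$, and*
$$\|\nabla_x\ell_i(x_i,\theta)\|\le G_i,\qquad \sum_i\|\nabla_x\ell_i(x_i,\theta)\|^2\le G_x^2.$$

The constants $D_\theta,G_\theta,G_i,G_x$ are positive. For a momentum factor $\beta\in[0,1)$, we abbreviate

$$
\Delta=2\varepsilon\sqrt d,\qquad S=\sum_{i=1}^nG_i,\qquad b=(1-\beta)^{1/4}.
$$

Thus $\Delta$ is the Euclidean diameter of $\mathcal B_i$, written $\sqrt d\,D_{x,\infty}$ in [1]. The regret defined in [1] and its version with fixed comparators are

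$$
R(T)=\sum_{t=1}^T\Big[\max_{u\in\mathcal B}\phi(\theta^t,u)-\min_\theta\phi(\theta,x^t)\Big],\qquad
\widetilde R(T)=\max_{u\in\mathcal B}\sum_{t=1}^T\big[\phi(\theta^t,u)-\phi(\theta^*,x^t)\big].
$$

The purpose of $R$ is to bound the convergence gap of $\bar\theta^T=\frac1T\sum_{t=1}^T\theta^t$, and $\widetilde R$ does this too.

**Lemma 4.1.** *Under Assumption 4.1, $F(\bar\theta^T)-F(\theta^*)\le\widetilde R(T)/T\le R(T)/T$.*

**The Adaptive Algorithm (ASGDBCA).** Start from $\theta^1\in\Theta$, $x^1\in\mathcal B$ and $v^1=\hat v^1=0$. Write $g_i^t=\nabla_x\ell_i(x_i^t,\theta^t)$. At step $t$, draw $k=k_t$ uniformly from $\{1,\dots,n\}$, independently of the past, and set

$$
\begin{aligned}
v_k^{t+1}&=\beta v_k^t+(1-\beta)\|g_k^t\|^2, &\qquad \hat v_k^{t+1}&=\max(\hat v_k^t,v_k^{t+1}),\\
x_k^{t+1}&=\Pi_{\mathcal B_k}\Big[x_k^t+\frac{\eta_x}{\sqrt{\hat v_k^{t+1}}}\,g_k^t\Big], &
\theta^{t+1}&=\theta^t-\eta_\theta\nabla_\theta\ell_k(x_k^{t+1},\theta^t).
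\end{aligned}
$$

The other blocks of $v$, $\hat v$ and $x$ are unchanged. If $\hat v_k^{t+1}=0$, then $g_k^t=0$ and we leave $x_k$ in place. We parametrize the step sizes by $\lambda>0$:

$$
\eta_\theta=\frac{D_\theta}{G_\theta\sqrt T},\qquad \eta_x=\frac{\lambda b\Delta}{\sqrt T}. \tag{1}
$$

The theorem of [1] takes $\lambda=1$ and claims $R(T)\le U(T)$, where

$$
U(T)=G_\theta D_\theta\sqrt T+\frac{\Delta S\sqrt T}{nb}+\frac{L\Delta^2}{2n^2b^2}. \tag{2}
$$

Section 5 refutes this claim, even in expectation. The following statements replace it, and their proofs are in Appendix A.

**Theorem 4.1 (Corrected Regret Bound for ASGDBCA).** *Under Assumption 4.1, with step sizes (1), for all $\lambda>0$ and $T\ge1$,*

$$
\mathbb E\,\widetilde R(T)\le G_\theta D_\theta\sqrt T+\frac{5\Delta S\sqrt T}{8\lambda b}+\frac{\lambda^2L\Delta^2}{2b^2}+\Delta S. \tag{3}
$$

**Corollary 4.1.** *In the setting of Theorem 4.1:*

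*(a) For the original step size $\lambda=1$ and $T\ge8$,*
$$
\mathbb E\,\widetilde R(T)\le G_\theta D_\theta\sqrt T+\frac{\Delta S\sqrt T}{b}+\frac{L\Delta^2}{2b^2}.
$$
*This is (2) with $n$ and $n^2$ removed from the denominators.*

*(b) For $\lambda=n$ and $\sqrt T\ge 3n+2n^3L\Delta/(bS)$, we have $\mathbb E\,\widetilde R(T)\le U(T)$. Hence $\mathbb E F(\bar\theta^T)-F(\theta^*)\le U(T)/T$.*

**Comparison with the Non-adaptive Version.** The algorithm SGDBCA of [1] is obtained by holding every $\hat v_i^t$ equal to $1$.

**Theorem 4.2 (Corrected Regret Bound for SGDBCA).** *Under Assumption 4.1, with $\eta_\theta$ as in (1) and $\eta_x=\lambda\sqrt n\,\Delta/(G_x\sqrt T)$, SGDBCA satisfies*

$$
\mathbb E\,\widetilde R(T)\le G_\theta D_\theta\sqrt T+\frac{5\Delta G_x\sqrt{nT}}{8\lambda}+\frac{\lambda^2L\Delta^2}{2}+\Delta S.
$$

For equal $\lambda$, the second term here is $b\sqrt n\,G_x/S$ times that of (3). If $G_x^2=\sum_iG_i^2$, this is $b$ times the ratio of the quadratic mean of the $G_i$ to their arithmetic mean. (The ratio printed in [1] has $1/b$ in place of $b$.) The adaptive upper bound thus keeps its advantage when the gradient norms are sufficiently spread out.

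## 5 Examples

**Settings.** All examples run ASGDBCA with $d=1$ and $\mathcal B_i=\Theta=[-1,1]$, so $\Delta=2$. The losses are affine in $x_i$, so $L=0$. They are also smooth in $\theta$, as [1] requires. Since $\hat v_k^{t+1}\ge b^4\|g_k^t\|^2$, the sampled block moves by at most

$$
\delta=\frac{\eta_x}{b^2}=\frac{2\lambda}{b\sqrt T}.
$$

The mean $m^t=\frac1n\sum_ix_i^t$ therefore moves by at most $\min(\delta,2)/n$ per step.

**The Comparators Must Be Fixed.** Take $n=\lambda=1$, $\beta=0$ and $\ell_1(x,\theta)=\theta x$. Then $F(\theta)=|\theta|$ and $\theta^*=0$. The constants $D_\theta=2$ and $G_\theta=G_1=1$ are valid. They give $\eta_\theta=\eta_x=2/\sqrt T$ and $U(T)=4\sqrt T$.

For $T\ge2$, define $\omega\in(0,\pi/2]$ by $\sin(\omega/2)=1/\sqrt T$, and start from $\theta^1=1$, $x^1=-1/\sqrt T$. The iterates are

$$
\theta^t=\cos\big((t-1)\omega\big),\qquad x^t=\sin\big((t-\tfrac32)\omega\big).
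$$

Indeed, these sequences lie in $[-1,1]$, keep $\hat v^{t+1}=1$, and satisfy $x^{t+1}=x^t+\eta_x\theta^t$ and $\theta^{t+1}=\theta^t-\eta_\theta x^{t+1}$. Since $\min_\theta\phi(\theta,x^t)\le0$,

$$
R(T)\ge\sum_{t=1}^T|\theta^t|\ge\sum_{j=0}^{T-1}\cos^2(j\omega)\ge\frac T2-\frac1{2\sin\omega}\ge\frac{T-\sqrt T}2.
$$

So $R(T)$ grows linearly and exceeds $U(T)$ for every $T>81$.

**The Step Size Must Grow with $n$.** Take any $\beta$ and $\ell_i(x_i,\theta)=x_i+\theta^2/2$, with $x_i^1=-1$ and $\theta^1=\theta^*=0$. The parameter never moves. With $D_\theta=G_\theta=G_i=1$, we have $U(T)=(1+2/b)\sqrt T$. If $\sqrt T\ge nb/\lambda$, then on every sample path

$$
\widetilde R(T)=\sum_{t=1}^T(1-m^t)\ge\int_0^T\Big(2-\frac{\tau\delta}{n}\Big)_+d\tau=\frac{2n}{\delta}=\frac{nb\sqrt T}{\lambda}.
$$

Hence $\mathbb E\,\widetilde R(T)\le U(T)$ for large $T$ requires $\lambda\ge nb^2/(b+2)$. For $\beta=1/2$, the original choice $\lambda=1$ already fails at $n=5$. This example also attains the second term of (3) up to the factor $5/(4b^2)$.

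**The Number of Steps Must Be Large.** In the same example, take $T=n$. Whatever the step size,

$$
\widetilde R(n)\ge\sum_{t=1}^n\Big(2-\frac{2(t-1)}n\Big)=n+1.
$$

This exceeds $U(n)=(1+2/b)\sqrt n$ for large $n$. It also matches the last term of (3), here $\Delta S=2n$, within a factor of two.

**The Printed Convergence Rate Also Fails.** Take $\lambda=1$, any $\beta$, and $\ell_i(x_i,\theta)=\theta^2/2+(2-\theta)x_i$, with $x^1=0$ and $\theta^1=0$. On $\Theta$ we have $F(\theta)=\frac12(1-\theta)^2+\frac32$, and $\theta^*=1$. The constants $D_\theta=G_\theta=2$ and $G_i=3$ are valid, so $\eta_\theta=1/\sqrt T$. The update $\theta^{t+1}=(1-\eta_\theta)\theta^t+\eta_\theta x_{k_t}^{t+1}$ is a convex combination and stays in $\Theta$.

Let $n=T$. Then $\mathbb E x_{k_t}^{t+1}\le\mathbb E m^t+\delta\le2\delta$, so $\mathbb E\theta^t\le2\delta$ by induction. Therefore

$$
\mathbb E F(\bar\theta^T)-F(\theta^*)\ge\frac12-\mathbb E\bar\theta^T\ge\frac12-\frac4{b\sqrt T},
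$$

whereas $U(T)/T=(4+6/b)/\sqrt T$ tends to zero. With the original step sizes, no notion of regret that bounds the convergence gap as in Lemma 4.1 can satisfy the printed bound.

## 6 Conclusion

Splitting the regret at the virtual full update gives a short analysis of both ASGDBCA and its non-adaptive version. The bound printed in [1] is false, but it holds with fixed comparators, an input step size $n$ times larger, and sufficiently many steps. These findings concern the convex-concave model only and do not affect the experiments in [1].

## A Proofs for Section 4

This appendix proves the statements of Section 4 in order. It uses no result from the references.

### A.1 Proof of Lemma 4.1

Jensen's inequality gives $T\phi(\bar\theta^T,u)\le\sum_t\phi(\theta^t,u)$, and $\phi(\theta^*,x^t)\le F(\theta^*)$. Subtracting and maximizing over $u$ gives the first inequality. The second holds term by term. ∎

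### A.2 Proof of Theorem 4.1 (ASGDBCA)

Let $z_i^t$ and $w_i^t$ be the values that $x_i^{t+1}$ and $\sqrt{\hat v_i^{t+1}}$ take if $k_t=i$. They are determined before $k_t$ is drawn. Each $v_i$ is a convex combination of $0$ and squared gradient norms, with weight $b^4$ on the latest one. Hence

$$
b^2\|g_i^t\|\le w_i^t\le G_i,\qquad\text{and so}\qquad\|z_i^t-x_i^t\|\le\eta_x/b^2. \tag{4}
$$

Split the regret at $z^t=(z_1^t,\dots,z_n^t)\in\mathcal B$:

$$
\widetilde R(T)=\underbrace{\max_{u\in\mathcal B}\sum_t[\phi(\theta^t,u)-\phi(\theta^t,z^t)]}_{R_x}
+\underbrace{\sum_t[\phi(\theta^t,z^t)-\phi(\theta^*,z^t)]}_{R_\theta}
+\underbrace{\sum_t[\phi(\theta^*,z^t)-\phi(\theta^*,x^t)]}_{R_0}. \tag{5}
$$

**The term $R_\theta$.** Given the past, $h^t=\nabla_\theta\ell_{k_t}(z_{k_t}^t,\theta^t)$ has mean $\nabla_\theta\phi(\theta^t,z^t)$ and second moment at most $G_\theta^2$. By convexity and $\theta^{t+1}=\theta^t-\eta_\theta h^t$,

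$$
\mathbb ER_\theta\le\mathbb E\sum_t\langle h^t,\theta^t-\theta^*\rangle
=\mathbb E\sum_t\Big[\frac{\|\theta^t-\theta^*\|^2-\|\theta^{t+1}-\theta^*\|^2}{2\eta_\theta}+\frac{\eta_\theta}2\|h^t\|^2\Big]
\le G_\theta D_\theta\sqrt T.
$$

**The term $R_0$.** Block $i$ moves to $z_i^t$ with probability $1/n$, and $\ell_i(\cdot,\theta^*)$ is $G_i$-Lipschitz on $\mathcal B_i$. Thus

$$
\mathbb ER_0=n\,\mathbb E\sum_t[\phi(\theta^*,x^{t+1})-\phi(\theta^*,x^t)]
=\mathbb E\sum_i[\ell_i(x_i^{T+1},\theta^*)-\ell_i(x_i^1,\theta^*)]\le\Delta S.
$$

**The term $R_x$.** The maximum separates over blocks. Fix $i$, drop it from $x,z,w,g,\hat v,G$, and put $q^t=w^t(z^t-x^t)$. For every $u\in\mathcal B_i$,

$$
\ell_i(u,\theta^t)-\ell_i(z^t,\theta^t)\le\langle g^t,u-z^t\rangle+\frac L2\|z^t-x^t\|^2
\le\frac{\langle q^t,u-z^t\rangle}{\eta_x}+\frac L2\|z^t-x^t\|^2. \tag{6}
$$

The first inequality combines concavity and smoothness at $x^t$. The second is the projection inequality $\langle x^t+\eta_xg^t/w^t-z^t,u-z^t\rangle\le0$, and is trivial if $w^t=0$.

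Let $I_t$ be the indicator of $k_t=i$, and let $\Psi^t=\sqrt{\hat v^t}\,(\Delta^2-\|x^t-u\|^2)\in[0,G\Delta^2]$. Then

$$
2I_t\langle q^t,u-z^t\rangle=I_tw^t\big(\|x^t-u\|^2-\|z^t-u\|^2-\|z^t-x^t\|^2\big)
\le\Psi^{t+1}-\Psi^t-\frac{I_t\|q^t\|^2}G. \tag{7}
$$

For $I_t=0$, both sides vanish. For $I_t=1$, use $x^{t+1}=z^t$ and $\sqrt{\hat v^t}\le w^t=\sqrt{\hat v^{t+1}}\le G$.

Write $\frac1n=I_t+\xi_t$ and $M=\sum_t\xi_tq^t$, and let $c$ be the center of $\mathcal B_i$. Since $\|u-c\|\le\Delta/2$, Young's inequality gives $2\langle M,u-c\rangle\le\|M\|^2/G+G\Delta^2/4$. Adding this to the sum of (7) yields

$$
\frac2n\sum_t\langle q^t,u-z^t\rangle\le\frac54G\Delta^2
+\frac1G\Big(\|M\|^2-\sum_tI_t\|q^t\|^2\Big)+2\sum_t\xi_t\langle q^t,c-z^t\rangle. \tag{8}
$$

The right side does not depend on $u$. Given the past, $q^t$ and $z^t$ are fixed, while $\xi_t$ has mean zero and variance at most $1/n$. So the last sum has mean zero, and the terms of $M$ are orthogonal in expectation. This gives $\mathbb E\|M\|^2\le\frac1n\sum_t\mathbb E\|q^t\|^2=\mathbb E\sum_tI_t\|q^t\|^2$. The right side of (8) therefore has mean at most $\frac54G\Delta^2$. Using (6) and summing over blocks,

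$$
\mathbb ER_x\le\frac{5\Delta^2S}{8\eta_x}+\frac L{2n}\sum_{t,i}\mathbb E\|z_i^t-x_i^t\|^2. \tag{9}
$$

By (4), the last term is at most $LT\eta_x^2/(2b^4)$. Substituting (1) and adding the three bounds gives (3). ∎

### A.3 Proof of Corollary 4.1

For (a), $T\ge8$ implies $\Delta S\le3\Delta S\sqrt T/(8b)$. For (b), the condition on $T$ implies $\Delta S+n^2L\Delta^2/(2b^2)\le3\Delta S\sqrt T/(8nb)$. Insert these into (3), and apply Lemma 4.1 for the last assertion. ∎

### A.4 Proof of Theorem 4.2 (SGDBCA)

Follow A.2 with $w_i^t=\hat v_i^t=1$. The bounds on $R_\theta$ and $R_0$ are unchanged. In (7) and (8), $G$ serves only as an upper bound on $w^t$ and $\sqrt{\hat v^t}$, so it can be replaced by $1$. Then (9) holds with $n$ in place of $S$. In place of (4), use $\sum_i\|z_i^t-x_i^t\|^2\le\eta_x^2G_x^2$. This gives

$$
\mathbb ER_x\le\frac{5n\Delta^2}{8\eta_x}+\frac{LT\eta_x^2G_x^2}{2n},
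$$

and substituting $\eta_x$ completes the proof. ∎
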